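\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\title{\bf Optimal sampling schedules for state-feedback control\\ under convex singular-value criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time linear plant is driven by a linear periodic controller that receives the state according to a periodic schedule. For a given average rate, schedules that are as evenly spaced as possible are known to minimize the optimal $h_2$ and $h_\infty$ norms. We determine all the criteria with this property among those that sum a convex function of the closed-loop singular values, possibly under a strict $h_\infty$ bound. The property holds for every plant if and only if the criterion is, up to scaling, the $h_2$ cost, the $h_\infty$ bound alone, or the $\gamma$-entropy for some $\gamma$. In particular, it fails for every Hardy--Schatten norm $h_p$ with $p\notin\{2,\infty\}$, and for $h_2$ minimization under an $h_\infty$ bound. Nevertheless, any closed loop can be replaced by one that uses an as evenly spaced as possible schedule of the same rate, at the price of a gain factor of at most $30$, for all these criteria simultaneously and for every plant.
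\end{abstract}

\section{Introduction}

When sensors share a network or a processor, the designer often has a budget of measurements per unit of time and may decide when to spend it. Antunes and Hespanha~\cite{AH} studied this choice for a discrete-time linear plant with periodically scheduled state measurements. They proved that \emph{balanced} schedules, whose intervals differ by at most one, are optimal for both the $h_2$ and the $h_\infty$ norm. Their two proofs use different arguments and different controllers. This leaves open whether balancing is also optimal for other measures of performance, or even for the two norms taken together.

We answer this question for state feedback with periodic schedules and linear periodic controllers of unrestricted memory. A criterion is specified by a bound $\gamma\in(0,\infty]$ on the closed-loop gain and a convex function $f\geq0$ with $f(0)=0$. The cost is the sum of $f$ over the closed-loop singular values, per unit of time. The $h_2$ problem is the case $f(\sigma)=\sigma^2$, $\gamma=\infty$, and the $h_\infty$ problem is the case $f=0$, $\gamma<\infty$. A special role is played by the entropy functions
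\begin{equation}\label{eq:entropy}
e_\gamma(\sigma)=-\gamma^2\log(1-\sigma^2/\gamma^2),\qquad e_\infty(\sigma)=\sigma^2 .
\end{equation}
Under the usual controllability and observability assumptions, we prove the following.
\begin{itemize}
\item[1)] If $f=c\,e_\gamma$ with $c\ge0$, then making a schedule more regular never increases the optimal cost, so balanced schedules are optimal (Theorem~\ref{th:entropy}). The two optimality results of~\cite{AH} are the cases $\gamma=\infty$ and $c=0$.
\item[2)] No other criterion in the class has this property. For any other $f$ and every integer $k\ge2$, there is a plant satisfying all the assumptions of~\cite{AH} for which alternating the intervals $k-1$ and $k+1$ is strictly better than sampling every $k$ steps (Theorem~\ref{th:converse}). No smoothness of $f$ is assumed.
\item[3)] The loss from balancing is uniformly bounded. Given any schedule and controller, every balanced schedule of the same rate admits a controller that is at least as good for all the criteria at once, after its closed-loop map is divided by $30$ (Theorem~\ref{th:constant}). The constant does not depend on the plant, its dimension or the rate.
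\end{itemize}

Besides~\cite{AH}, the closest work is that of Mirkin~\cite{Mirkin}, who proved the $H_2$ and $H_\infty$ optimality of uniform sampling for continuous-time output feedback with generalized samplers and holds. More recently, Etcibasi, Koksal and Ekici~\cite{EKE} proved the optimality of balanced schedules for the quadratic cost of a scalar plant with delay, among state-independent random schedules. These papers allow architectures that are not treated here, but their criteria are again of $h_2$ or $h_\infty$ type. The entropy criterion and its link to risk-sensitive control are classical~\cite{GD,MG}. Hardy--Schatten norms and more general spectral criteria were studied by Vladimirov and Petersen~\cite{VP}, without sampling. Friedland and Gaubert~\cite{FG} proved supermodularity inequalities for a whole cone of spectral functions of principal submatrices. Our problem also leads to a supermodularity inequality, but it involves an optimization over controllers, and by Theorem~\ref{th:converse} even a sum of two different entropies violates it.

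Theorem~\ref{th:entropy} is the easiest of the three results. It combines the Riccati recursions of~\cite{AH}, and their monotonicity, with standard minimum-entropy arguments. The proof of Theorem~\ref{th:constant} borrows from~\cite{Mirkin} the observation that sampling fixes the diagonal blocks of a Youla parameter. We know of no earlier counterpart of Theorems~\ref{th:converse} and~\ref{th:constant}.

The criteria are defined in Section~\ref{sec:problem}. Section~\ref{sec:entropy} deals with entropies and Section~\ref{sec:general} with all the remaining criteria. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}. Two propositions and two auxiliary lemmas are proved in the appendix.

\section{Problem formulation}\label{sec:problem}

A \emph{plant} is a system
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+B_1w_t,\qquad z_t=Cx_t+Du_t,\qquad t\in\mathbb Z,
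\end{equation}
with $(A,B)$ controllable, $(A,C)$ observable, $C^\top D=0$ and $R:=D^\top D>0$. We put $Q=C^\top C$ and $|x|_P^2=x^\top Px$. These are the assumptions of~\cite{AH}, except that $B_1$ need not be the identity. The plant is at rest until the disturbance starts.

A \emph{schedule} $\cT=(\tau_0,\dots,\tau_{m-1})$ is a list of positive integers, repeated periodically. Its sampling times are $s_0=0$ and $s_{\ell+1}=s_\ell+\tau_\ell$, $\ell\in\mathbb Z$. Its period is $h=\sum_{\ell=0}^{m-1}\tau_\ell$, its average interval is $\eta=h/m$, and its longest interval is $\bar\tau$. It is \emph{balanced} if every $\tau_\ell$ is $\lfloor\eta\rfloor$ or $\lceil\eta\rceil$. For integer $\eta$ this means evenly spaced sampling.

A \emph{controller} has the form $u_t=\sum_{\ell:s_\ell\le t}K_{t,\ell}x_{s_\ell}$ and is periodic, with a period $H$ that may be any multiple of $h$. It is \emph{admissible} if the map $w\mapsto(x,u)$, defined for finitely supported $w$, extends to a bounded operator on $\ell_2$. We denote the closed-loop map $w\mapsto z$ by $T$ and its $\ell_2$ gain by $\|T\|$. Stacking $H$ consecutive values of each signal turns a bounded $H$-periodic operator $T$ into a time-invariant one, whose frequency response we denote by $\hat T(\omega)$.

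A \emph{criterion} is a pair $(f,\gamma)$, where $\gamma\in(0,\infty]$ and $f:[0,\gamma)\to[0,\infty)$ is convex with $f(0)=0$. Such an $f$ is continuous and nondecreasing. For a matrix $X$ with singular values $\sigma_i(X)$, and for a periodic operator $T$, let
\begin{equation}\label{eq:cost}
\Phi(X)=\sum_i f(\sigma_i(X)),\qquad J(T)=\frac1{2\pi H}\int_0^{2\pi}\Phi(\hat T(\omega))\,d\omega ,
\end{equation}
with $\Phi(X)=\infty$ if $\|X\|\ge\gamma$ and $J(T)=\infty$ if $\|T\|\ge\gamma$. Replacing $H$ by a multiple does not change $J$. The main examples are:
\begin{itemize}
\item $(\sigma^p,\infty)$ with $1\le p<\infty$, for which $J^{1/p}$ is the $h_p$ norm;
\item $(0,\gamma)$, which only asks that the $h_\infty$ norm be below $\gamma$;
\item $(\sigma^2,\gamma)$ with $\gamma<\infty$, the mixed $h_2/h_\infty$ problem;
\item $(e_\gamma,\gamma)$, the $\gamma$-entropy, for which we write $\cI_\gamma$ instead of $J$.
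\end{itemize}

Let $J^*(\cT)$ be the infimum of $J(T)$ over the admissible controllers for $\cT$. A schedule is \emph{optimal} if it minimizes $J^*$ among the schedules with the same average interval. We seek the criteria for which balanced schedules are optimal for every plant, and a bound on the loss when they are not.

\section{Main results for entropy criteria}\label{sec:entropy}

Fix $\gamma<\infty$. For $P\ge0$ such that $\Lambda(P):=\gamma^2I-B_1^\top PB_1>0$, define
\begin{align*}
L(P)&=\Lambda(P)^{-1}B_1^\top P, \qquad F_a(P)=P+PB_1L(P),\\
K(P)&=-(R+B^\top F_a(P)B)^{-1}B^\top F_a(P)A .
\end{align*}
Let also $F_o(P)=Q+A^\top PA$ and $F_c(P)=F_o(P)-A^\top PB(R+B^\top PB)^{-1}B^\top PA$. Then
\begin{equation}\label{eq:variational}
|x|^2_{F_a(P)}=\max_w\big(|x+B_1w|_P^2-\gamma^2|w|^2\big),\qquad
|x|^2_{F_c(P)}=\min_u\big(|x|_Q^2+|u|_R^2+|Ax+Bu|_P^2\big),
\end{equation}
so $F_a$, $F_c$ and $F_o$ are monotone. As in~\cite{AH}, consider the recursions
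\[
P_0=0,\quad P_{j+1}=F_c(F_a(P_j)),\qquad M_1=\bar P:=\lim_{j\to\infty}P_j,\quad M_{j+1}=F_o(F_a(M_j)).
\]
We call $\gamma$ \emph{feasible for $\tau$} if $\Lambda(P_j)>0$ for all $j$, the limit $\bar P$ exists, and $\Lambda(M_j)>0$ for $1\le j\le\tau$. When $\gamma$ is feasible for $\bar\tau$, let
\[
\beta_\gamma(\tau)=-\gamma^2\sum_{j=1}^{\tau}\log\det\big(\gamma^{-2}\Lambda(M_j)\big)\quad(\tau\le\bar\tau),\qquad
\bar\beta_\gamma(\cT)=\frac1h\sum_{\ell=0}^{m-1}\beta_\gamma(\tau_\ell).
\]
The next result, proved in the appendix, shows that the optimal entropy is additive over the sampling intervals.

\begin{proposition}\label{prop:entropy}
Let $\gamma<\infty$ and let $\cT$ be a schedule.
\begin{itemize}
\item[(i)] If an admissible controller gives $\|T\|<\gamma$, then $\gamma$ is feasible for $\bar\tau$ and $\cI_\gamma(T)\ge\bar\beta_\gamma(\cT)$.
\item[(ii)] Suppose that $\gamma$ is feasible for $\bar\tau$, and put $K=K(\bar P)$, $L=L(\bar P)$. The controller
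\begin{equation}\label{eq:controller}
u_t=K\hat x_t,\qquad
\hat x_t=\begin{cases}x_t&\text{at sampling times},\\ (I+B_1L)(A+BK)\hat x_{t-1}&\text{otherwise}\end{cases}
\end{equation}
is admissible. It gives $\|T\|\le\gamma$ and $\cI_\mu(T)\le\bar\beta_\gamma(\cT)$ for all $\mu\in(\gamma,\infty]$.
\item[(iii)] If the optimal entropy $\cI^*_\gamma(\cT)$ is finite, it equals $\bar\beta_\gamma(\cT)$.
\end{itemize}
\end{proposition}

We say that $\cT'$ is \emph{more regular} than $\cT$ if they have the same average interval and, for every convex $g:\mathbb N\to\mathbb R$, the mean of $g$ over the intervals of $\cT'$ is at most its mean over those of $\cT$. The exchange of two intervals in~\cite[Theorem~2]{AH} produces a more regular schedule. A balanced schedule is more regular than every schedule with the same $\eta$, because on the integers $g$ lies above its affine interpolant at $\lfloor\eta\rfloor$ and $\lfloor\eta\rfloor+1$.

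\begin{theorem}\label{th:entropy}
Let $\gamma\in(0,\infty]$ and $f=c\,e_\gamma$ with $c\ge0$. For every plant, if $\cT'$ is more regular than $\cT$, then $J^*(\cT')\le J^*(\cT)$. In particular, every balanced schedule is optimal.
\end{theorem}

\begin{proof}
Take an admissible controller for $\cT$ with $\|T\|<\gamma$; if there is none, then $J^*(\cT)=\infty$. Let $\|T\|<\mu<\gamma$. By Proposition~\ref{prop:entropy}(i), $\mu$ is feasible for $\bar\tau$. The choice $g(\tau)=(\tau-\bar\tau)_+$ shows that no interval of $\cT'$ exceeds $\bar\tau$.

At level $\mu$ we have $M_2=F_o(F_a(\bar P))\ge F_c(F_a(\bar P))=M_1$. By monotonicity, $M_{j+1}\ge M_j$ for $j<\bar\tau$, as in~\cite[Lemma~1]{AH}. Hence $\beta_\mu$ has nondecreasing increments and extends to a convex function on $\mathbb N$. Proposition~\ref{prop:entropy}(ii), at level $\mu$, gives a closed loop $T'$ for $\cT'$ with $\|T'\|\le\mu<\gamma$ and
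\[
\cI_\gamma(T')\le\bar\beta_\mu(\cT')\le\bar\beta_\mu(\cT)\le\cI_\mu(T).
\]
Thus $J^*(\cT')\le c\,\cI_\mu(T)$. As $\mu\uparrow\gamma$, $e_\mu\to e_\gamma$ uniformly on $[0,\|T\|]$, so $J^*(\cT')\le J(T)$.
\end{proof}

\begin{remark}
By parts (i) and (ii) of Proposition~\ref{prop:entropy}, the optimal $h_\infty$ norm is the infimum of the levels that are feasible for $\bar\tau$. This recovers, for linear controllers, the result of~\cite{AH} that it depends only on the longest interval.
\end{remark}

\section{Main results for general criteria}\label{sec:general}

We first reduce the construction of a counterexample to an inequality for $4\times3$ matrices. Given $\lambda_1,\lambda_3>0$, $\lambda_2\ge0$ and $Y\in\mathbb R^{2\times2}$, let
\[
X(Y)=\begin{bmatrix}\sqrt{\lambda_1}&0&0\\0&\sqrt{\lambda_2}&0\\Y_{11}&Y_{12}&\sqrt{\lambda_3}\\Y_{21}&Y_{22}&0\end{bmatrix},
\qquad g(Y)=\Phi(X(Y)).
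\]
Let $\cR$ be the space of $2\times2$ matrices whose entries depend only on the row index, and $\cC$ the space of those whose entries depend only on the column index. Their intersection is spanned by the all-ones matrix $\mathbf 1$.

\begin{proposition}\label{prop:plant}
Suppose that, for some such $\lambda_1,\lambda_2,\lambda_3$ and some $a\in\cR$, $b\in\cC$,
\begin{equation}\label{eq:violation}
g(a+b)+g(0)<\inf_{b+\cR}g+\inf_{a+\cC}g .
\end{equation}
Then for every $k\ge2$ there is a plant with $B_1=I$ and $4(k+1)$ states such that
\begin{equation}\label{eq:uneven}
J^*((k-1,k+1))<J^*((k))<\infty .
\end{equation}
\end{proposition}

The plant, which is a delay line, is built in the appendix. The four terms in~\eqref{eq:violation} correspond to having none, both, the first or the second of two samples. The inequality says that the two samples are worth more together than separately.

\begin{theorem}\label{th:converse}
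Let $(f,\gamma)$ be a criterion such that $f$ is not of the form $c\,e_\gamma$ with $c\geq0$. Then for every $k\ge2$ there is a plant with $B_1=I$ and $4(k+1)$ states for which~\eqref{eq:uneven} holds.
\end{theorem}

\begin{proof}
We assume that $f\ne0$ and that~\eqref{eq:violation} never holds, and show that $f=c\,e_\gamma$. Put $\varphi(\lambda)=f(\sqrt\lambda)$. Let $\mathcal G$ be the set of points of $(0,\gamma^2)$ at which $\varphi$ is differentiable; it omits at most countably many points. On $\mathcal G$, the function $\lambda\varphi'(\lambda)=\sqrt\lambda f'(\sqrt\lambda)/2$ is nondecreasing, and it is strictly increasing where it is positive.

\emph{Step 1: a quadratic approximation.}
Since $f\ne0$, we can fix distinct $\lambda_2,\lambda_3\in\mathcal G$ at which $\varphi'>0$. Let $\lambda_1$ be any other point of $\mathcal G$. By second-order perturbation of simple eigenvalues, the eigenvalues of $X(\epsilon Y)^\top X(\epsilon Y)$ are
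\begin{equation}\label{eq:eig}
\lambda_j+\epsilon^2\Big(Y_{2j}^2+\frac{\lambda_jY_{1j}^2}{\lambda_j-\lambda_3}\Big)+O(\epsilon^3)\quad(j=1,2),\qquad
\lambda_3+\epsilon^2\sum_{j=1}^2\frac{\lambda_3Y_{1j}^2}{\lambda_3-\lambda_j}+O(\epsilon^3).
\end{equation}
The errors are uniform when $Y$ is bounded and the $\lambda_i$ are bounded and separated. Therefore, uniformly for bounded $Y$,
\begin{equation}\label{eq:quadratic}
g_\epsilon(Y):=\frac{g(\epsilon Y)-g(0)}{\epsilon^2}=\langle Y,Y\rangle+o(1),
\end{equation}
where $\langle Y,Y'\rangle=\sum_{i,j}W_{ij}Y_{ij}Y'_{ij}$ and
\[
W_{1j}=\frac{\lambda_3\varphi'(\lambda_3)-\lambda_j\varphi'(\lambda_j)}{\lambda_3-\lambda_j},\qquad W_{2j}=\varphi'(\lambda_j).
\]
Here $W_{21}\ge0$ and the other three weights are positive. Any three entries determine an element of $\cR+\cC$, so $\langle\cdot,\cdot\rangle$ is an inner product on that space.

Because~\eqref{eq:violation} fails for $\epsilon a$ and $\epsilon b$,
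\begin{equation}\label{eq:super}
g_\epsilon(a+b)\ge\inf_{b+\cR}g_\epsilon+\inf_{a+\cC}g_\epsilon\qquad\text{for all }a\in\cR,\ b\in\cC .
\end{equation}
The function $g_\epsilon$ is convex and vanishes at $0$. For small $\epsilon$ it is at least $1/2$ on the unit sphere of $\cR+\cC$, and hence at least $\langle Y,Y\rangle^{1/2}/2$ outside the unit ball. So only a fixed bounded set matters when passing to the limit in the two infima.

\emph{Step 2: $1/\varphi'$ is affine.}
Choose unit vectors $a\in\cR$ and $b\in\cC$ orthogonal to $\mathbf1$, with signs such that $\langle a,b\rangle=-\rho\le0$. They are linearly independent, so $\rho<1$. Letting $\epsilon\to0$ in~\eqref{eq:super} gives
\[
2-2\rho\ge(1-\rho^2)+(1-\rho^2),
\]
which forces $\rho=0$. Regard $W$, normalized, as the joint distribution of the indices $i,j\in\{1,2\}$. Then $\rho$ is the absolute value of their correlation, and their covariance is a positive multiple of $\det W$. Thus $W_{11}W_{22}=W_{12}W_{21}$.

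It follows that $\varphi'(\lambda_1)>0$ and that, with $\psi=1/\varphi'$, the number
\[
\frac{W_{1j}}{W_{2j}\,\varphi'(\lambda_3)}=\frac{\lambda_3\psi(\lambda_j)-\lambda_j\psi(\lambda_3)}{\lambda_3-\lambda_j}
\]
is the same for $j=1,2$. This number is the value at $0$ of the line through $(\lambda_j,\psi(\lambda_j))$ and $(\lambda_3,\psi(\lambda_3))$. So the three points $(\lambda_i,\psi(\lambda_i))$ are collinear. Since $\lambda_1$ was arbitrary and $\varphi$ is locally Lipschitz on $(0,\gamma^2)$, we have $\varphi'=1/\psi$ on that whole interval, with $\psi$ affine and positive.

If $\gamma=\infty$, then $\psi$ is constant, since otherwise the positive nondecreasing function $f'(\sigma)=2\sigma/\psi(\sigma^2)$ would tend to zero. In this case $f=c\,e_\infty$. If $\gamma<\infty$ and $\psi(\gamma^2)=0$, integration gives $f=c\,e_\gamma$.

\emph{Step 3: the case $\gamma<\infty$, $\psi(\gamma^2)>0$ is impossible.}
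Fix distinct $\lambda_1,\lambda_2\in(0,\gamma^2)$, and define $W$ using $\lambda_3=\gamma^2$ and $\varphi'=1/\psi$. Its entries are positive, and $\det W=0$ because $\psi$ is affine. Take nonzero $a\in\cR$ and $b\in\cC$ orthogonal to $\mathbf1$. Then $\langle a,b\rangle=0$, so $a\perp\cC$ and $b\perp\cR$. Moreover $a_{11}\ne0$. The column sums of $W$ are proportional to $1/\psi(\lambda_j)$, so $(b_{11},b_{12})$ is proportional to $(\psi(\lambda_1),-\psi(\lambda_2))$.

Introduce a second bilinear form,
\[
[Y,Y']=\sum_{j=1}^2\frac{\gamma^2Y_{1j}Y'_{1j}}{\gamma^2-\lambda_j}.
\]
Then $[a,b]$ is a nonzero multiple of
\[
\frac{\psi(\lambda_1)}{\gamma^2-\lambda_1}-\frac{\psi(\lambda_2)}{\gamma^2-\lambda_2}
=\psi(\gamma^2)\Big(\frac1{\gamma^2-\lambda_1}-\frac1{\gamma^2-\lambda_2}\Big)\ne0 .
\]
After multiplying $b$ by a small number of suitable sign, we can choose $\kappa$ with
\[
0\le[a+b,a+b]<\kappa<[a,a].
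\]

Now define $X$ and $g_\epsilon$ using $\lambda_3=\gamma^2-\kappa\epsilon^2$. By~\eqref{eq:eig},
\[
\|X(\epsilon Y)\|^2=\gamma^2+\epsilon^2([Y,Y]-\kappa)+O(\epsilon^3).
\]
The approximation~\eqref{eq:quadratic} remains valid wherever $g_\epsilon$ is finite. Inequality~\eqref{eq:super} and the reduction to a bounded set also remain valid. For small $\epsilon$, $g_\epsilon(a+b)$ is finite, and it tends to $\langle a,a\rangle+\langle b,b\rangle$. The first infimum in~\eqref{eq:super} has lower limit at least $\langle b,b\rangle$. The second has lower limit strictly above $\langle a,a\rangle$: indeed, $a$ is the unique minimizer of $\langle Y,Y\rangle$ on $a+\cC$, and for small $\epsilon$ we have $g_\epsilon=\infty$ on a fixed neighborhood of $a$. This contradicts~\eqref{eq:super}.
\end{proof}

Theorems~\ref{th:entropy} and~\ref{th:converse} together give the classification.

\begin{corollary}
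For a criterion $(f,\gamma)$, balanced schedules are optimal for every plant if and only if $f=c\,e_\gamma$ for some $c\ge0$. Among the $h_p$ norms with $1\le p\le\infty$, this happens exactly for $p=2$ and $p=\infty$. It does not happen for the mixed $h_2/h_\infty$ problem.
\end{corollary}

We now bound what an irregular schedule can gain. The proof uses Lemmas~\ref{lem:J} and~\ref{lem:controllers} of the appendix.

\begin{theorem}\label{th:constant}
For any plant, let $T$ be the closed loop of an admissible controller for a schedule $\cT$. Let $\cT'$ be a balanced schedule with the same average interval. Then there is one admissible controller for $\cT'$ whose closed loop $T'$ satisfies
\[
J(T'/30)\le J(T)\qquad\text{for every criterion }(f,\gamma).
\]
In particular, the $h_p$ norm of $T'$ is at most $30$ times that of $T$, for all $1\le p\le\infty$.
\end{theorem}

\begin{proof}
The construction will not depend on the criterion. For the estimates, fix one with $J_0:=J(T)<\infty$.

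\emph{Step 1: construction.}
Let $P_*$ be the stabilizing solution of $P_*=F_c(P_*)$. Put $R_*=R+B^\top P_*B$, $K_*=-R_*^{-1}B^\top P_*A$ and $v_t=R_*^{1/2}(u_t-K_*x_t)$. Since $A+BK_*$ is stable, $x$, $u$ and $z$ are bounded time-invariant functions of $(w,v)$. Write $z=T_0w+Uv$. When $w=0$ we have $|z_t|^2+|x_{t+1}|^2_{P_*}-|x_t|^2_{P_*}=|v_t|^2$, so $U$ is an isometry.

The given controller defines a bounded, strictly causal, $H$-periodic map $V:w\mapsto v$, and $T=T_0+UV$. Let $\bar V$ and $\bar T=T_0+U\bar V$ be the averages of the $H$ time shifts of $V$ and $T$. They are time-invariant, and Lemma~\ref{lem:J} gives
\begin{equation}\label{eq:average}
J(\bar T)\le J_0,\qquad J\big((V-\bar V)/2\big)=J\big((T-\bar T)/2\big)\le J_0 .
\end{equation}

Let $N$ be the time-invariant, possibly unbounded, map $w\mapsto v$ obtained with $u=0$. For a strictly causal law, the map $w\mapsto u$ has a zero diagonal block on a time interval if and only if the map $w\mapsto v$ has the same diagonal block as $N$ there. This is because, given $w$, the signals $u$ and $v$ determine each other causally.

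Let $\Delta_\tau$ be the diagonal block of $N-\bar V$ on an interval of length $\tau$. It is block lower triangular and Toeplitz. The given controller does not react within a sampling interval to the disturbances of that interval. So the diagonal blocks of $V-\bar V$ on the intervals $[s_\ell,s_{\ell+1})$ are the $\Delta_{\tau_\ell}$.

Let $Z=\bigoplus_\ell\Delta_{\tau'_\ell}$ be block diagonal along the intervals of $\cT'$. The law $v=(\bar V+Z)w$ agrees with $N$ on these diagonal blocks, and its closed loop is $T_1=\bar T+UZ$. By Lemma~\ref{lem:controllers}(ii), there is an admissible controller for $\cT'$ with $J(T'/30)\le J(T_1/15)$. It remains to show that $J(T_1/15)\le J_0$.

\emph{Step 2: splitting $Z$.}
Let $\mathbb E$ denote the mean over the intervals $\tau$ of $\cT$. By~\eqref{eq:average} and Lemma~\ref{lem:J}(iii),
\begin{equation}\label{eq:mean}
\mathbb E\,\Phi(\Delta_\tau/2)\le\eta J_0 .
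\end{equation}
Let $n$ be an integer median of these intervals, so that at least half of them are $\ge n$ and at least half are $\le n$. Since $\Delta_n$ is a submatrix of $\Delta_\tau$ for $\tau\ge n$, we have $\Phi(\Delta_n/2)\le2\eta J_0$.

For each length $k$ that occurs in $\cT'$, write $\Delta_k=\Delta_k^1+\Delta_k^2+\Delta_k^3$ as follows. If $k\le n$, let $\Delta_k^1=\Delta_k$ and let the other two terms be zero. If $k>n$, then, counting block rows and block columns:
\begin{itemize}
\item $\Delta^1_k$ keeps the first $n$ rows;
\item $\Delta_k^2$ keeps the entries in the last $k-n$ rows and the last $n$ columns;
\item $\Delta_k^3$ keeps the corner formed by the last $k-n$ rows and the first $k-n$ columns.
\end{itemize}
Up to zero rows and columns, $\Delta^1_k$ and $\Delta_k^2$ are submatrices of $\Delta_n$. So the corresponding decomposition $Z=Z_1+Z_2+Z_3$ satisfies $J(Z_1/2)\le2J_0$ and $J(Z_2/2)\le2J_0$.

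\emph{Step 3: the corners.}
Let $k>n$. For $\tau\ge k$, slide the corner along the diagonal of $\Delta_\tau$ in steps of $k-n$. This gives
\[
\Big\lfloor\frac{\tau-k}{k-n}\Big\rfloor+1\ge\frac{\tau-k+1}{k-n}
\]
copies of it, in pairwise disjoint rows and columns. Since $\mathbb E\tau=\eta$,
\[
\mathbb E(\tau-k+1)_+=\eta-k+1+\mathbb E(k-1-\tau)_+\ge\eta-k+1+\frac{k-n-1}2\ge(k-n)\min\{\eta-k+1,\tfrac12\}.
\]
Hence~\eqref{eq:mean} and Lemma~\ref{lem:J} give
\[
\Phi(\Delta_k^3/2)\le\frac{\eta J_0}{\min\{\eta-k+1,\tfrac12\}} .
\]
Let $\alpha=\eta-\lfloor\eta\rfloor$. In $\cT'$, the lengths $\lfloor\eta\rfloor$ and $\lfloor\eta\rfloor+1$ occur in proportions $1-\alpha$ and $\alpha$. Therefore
\[
J(Z_3/2)\le\big(2(1-\alpha)+\max\{1,2\alpha\}\big)J_0\le3J_0 .
\]

By Lemma~\ref{lem:J}(i) and (ii), each of $\bar T$, $UZ_1/4$, $UZ_2/4$ and $UZ_3/6$ now has cost at most $J_0$. The operator $T_1/15$ is their convex combination with weights $\frac1{15},\frac4{15},\frac4{15},\frac6{15}$, so $J(T_1/15)\le J_0$.
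\end{proof}

\section{Numerical examples}\label{sec:examples}

\emph{Entropy.} Let $A=B=B_1=Q=R=1$ and $\gamma^2=10$. Then $M_1=5/3$, $M_2=3$, $M_3=37/7$ and $M_4=403/33>10$, so intervals longer than three are not feasible. The values of $\beta_\gamma$ at $1,2,3$ are approximately $1.823$, $5.390$ and $12.910$. The optimal entropy is about $2.695$ for the schedule $(2)$ and $3.683$ for $(1,3)$.

\medskip
\emph{Mixed $h_2/h_\infty$ control.} Let $f(\sigma)=\sigma^2$, $\gamma=25$, $\lambda_1=\lambda_3=24^2$, $\lambda_2=0$, and
\[
a=\begin{bmatrix}3&3\\-3&-3\end{bmatrix},\qquad b=\begin{bmatrix}-3&3\\-3&3\end{bmatrix}.
\]
Whenever $\|X(Y)\|<25$ we have $g(Y)-g(0)=\|Y\|_F^2$, the squared Frobenius norm. Since $\|X(a+b)\|^2=612<625$, we get $g(a+b)-g(0)=72$. The submatrix $\left[\begin{smallmatrix}24&0\\Y_{11}&24\end{smallmatrix}\right]$ shows that $\|X(Y)\|<25$ requires $|Y_{11}|<49/25$. On both $a+\cC$ and $b+\cR$, this forces $\|Y\|_F^2\ge36+2(26/25)^2>38$. Since $72<76$, inequality~\eqref{eq:violation} holds.

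Proposition~\ref{prop:plant} then gives a plant with $12$ states for which, under the bound $\|T\|<25$, the schedule $(1,3)$ attains a smaller $h_2$ norm than $(2)$. For the same plant, $(2)$ is optimal for each of the two norms separately.

\medskip
\emph{The $h_4$ norm.} With the same $\lambda_i$, $f(\sigma)=\sigma^4$ and $\gamma=\infty$,
\[
g(Y)-g(0)=1152\,(2Y_{11}^2+Y_{12}^2+Y_{21}^2)+\|Y^\top Y\|_F^2 .
\]
Take $a=\left[\begin{smallmatrix}1&1\\-3&-3\end{smallmatrix}\right]$ and $b=a^\top$. The value at $a+b$ is $20224$. On each of $a+\cC$ and $b+\cR$, the value is at least $1152\min_y\{2(1+y)^2+(y-3)^2\}=12288$. Since $20224<24576$, inequality~\eqref{eq:violation} holds again.

\section{Conclusions}\label{sec:conclusions}

For linear periodic state feedback, the optimality of balanced sampling for the $h_2$ and $h_\infty$ norms is part of a single result on entropy criteria. Among convex singular-value criteria, that result cannot be extended further. For all the other criteria in the class, balanced sampling is still optimal up to a universal gain factor. We do not claim that the factor $30$ is sharp, and the relative gains in our counterexamples are small. The best constant remains open. Output feedback and nonlinear controllers have not been considered.

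\appendix
\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:entropy}}

We use two standard facts. First, if $P\geq 0$ and $\Lambda(P)>0$, completion of squares gives
\begin{multline}\label{eq:squares}
|z_t|^2-\gamma^2|w_t|^2+|x_{t+1}|_P^2=|x_t|^2_{F_c(F_a(P))}+|u_t-K(P)x_t|^2_{R+B^\top F_a(P)B}\\
-|w_t-L(P)(Ax_t+Bu_t)|^2_{\Lambda(P)} .
\end{multline}
When $u_t=0$, the first two terms on the right add up to $|x_t|^2_{F_o(F_a(P))}$. We say that the disturbance \emph{plays $P$} at time $t$ if $w_t=L(P)(Ax_t+Bu_t)$.

Second, we use the matrix Szeg\H{o} formula~\cite{WM}. Let $F\ge0$ be an integrable matrix function on the unit circle. Define $\Xi$ by letting $\xi^*\Xi\xi$ be the infimum of $\frac1{2\pi}\int p^*Fp\,d\omega$ over analytic vector polynomials $p$ with constant term $\xi$. Then $\log\det\Xi=\frac1{2\pi}\int\log\det F\,d\omega$.

For a closed loop with $\|T\|\le\gamma$, define $\Xi_t\ge0$ by
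\[
|\xi|^2_{\Xi_t}=\inf\big\{\gamma^2\|w\|^2-\|Tw\|^2:\ w\text{ finitely supported},\ w_r=0\text{ for }r<t,\ w_t=\xi\big\}.
\]
For $F=\gamma^2I-\hat T^*\hat T$, the matrices $\Xi_{H-1},\dots,\Xi_0$ are the successive Schur complements of $\Xi$. Thus
\begin{equation}\label{eq:szego}
-\frac{\gamma^2}{2\pi H}\int_0^{2\pi}\log\det(I-\gamma^{-2}\hat T^*\hat T)\,d\omega=-\frac{\gamma^2}H\sum_{t=0}^{H-1}\log\det(\gamma^{-2}\Xi_t).
\end{equation}
Let $t+d(t)$ be the first sampling time strictly after $t$. On a sampling interval of length $\tau$, $d(t)$ takes the values $\tau,\dots,1$. So replacing $\Xi_t$ by $\Lambda(M_{d(t)})$ turns the right side of~\eqref{eq:szego} into $\bar\beta_\gamma(\cT)$.

\medskip
(i) Here $\Xi_t\ge\nu I$ with $\nu=\gamma^2-\|T\|^2>0$. Suppose that $\Lambda(P_i)>0$ for $i<j$. Take $w_t=\xi$, then play $P_{j-1},\dots,P_0$, and then set $w$ to zero. Summing~\eqref{eq:squares} gives $\|z\|^2-\gamma^2\|w\|^2\ge|B_1\xi|^2_{P_j}-\gamma^2|\xi|^2$. Hence $\Lambda(P_j)\ge\Xi_t\ge\nu I$. By induction all the $P_j$ are defined, and they are nondecreasing by monotonicity.

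They are also bounded. Given a state $x_0$ at time $0$, take an input that steers it to zero in finite time, with output $z^0$. Add to this input the controller's response to $w$, so that $z=z^0+Tw$. Playing $P_{j-1},\dots,P_0$ gives
\[
|x_0|^2_{P_j}\le\sup_w\big(\|z^0+Tw\|^2-\gamma^2\|w\|^2\big)<\infty .
\]
So $\bar P$ exists, $\bar P=F_c(F_a(\bar P))$, and $\Lambda(\bar P)\ge\Xi_t\ge\nu I$ for all $t$.

We now show that $\Lambda(M_{d(t)})\ge\Xi_t$, by induction on $d=d(t)\le\bar\tau$. The case $d=1$ has just been proved. The induction hypothesis gives $\Lambda(M_i)>0$ for $i<d$. Let $M_i^j$ be the iterates of $F_o\circ F_a$ starting from $M_1^j=P_j$. For $i\le d$ they are defined, lie below $M_i$, and converge to $M_i$ as $j\to\infty$. Take $w_t=\xi$, then play $M^j_{d-1},\dots,M^j_1,P_{j-1},\dots,P_0$, and then set $w$ to zero. The control vanishes before time $t+d$, because all earlier samples are zero. Hence~\eqref{eq:squares} gives $\Lambda(M_d^j)\ge\Xi_t$, and we let $j\to\infty$.

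This proves that $\gamma$ is feasible for $\bar\tau$, and~\eqref{eq:szego} gives the lower bound.

\medskip
(ii) Consider a sampling interval $[s,s')$. Fix $x_s$, which fixes the controls~\eqref{eq:controller} on the interval, and let
\[
q(w)=\sum_{t=s}^{s'-1}\big(|z_t|^2-\gamma^2|w_t|^2\big)+|x_{s'}|^2_{\bar P}-|x_s|^2_{\bar P}.
\]
By~\eqref{eq:squares} with $P=\bar P$, $q$ is a signed sum of squares of affine functions of $w$. All of these vanish at $\hat w_t=L(A+BK)\hat x_t$, for which $x_t=\hat x_t$. Thus $q(w)=q_0(w-\hat w)$, where $q_0$ is the function $q$ for $x_s=0$ and $u=0$. For that case, \eqref{eq:squares} with $P=M_{d(t)}$ gives
\[
q_0(w)=-\sum_{t=s}^{s'-1}|w_t-L(M_{d(t)})Ax_t|^2_{\Lambda(M_{d(t)})}.
\]
Summing over the intervals, we obtain, for finitely supported $w$ and every $\ell$,
\[
\sum_{t<s_\ell}\big(\gamma^2|w_t|^2-|z_t|^2\big)\ge\sum_{t<s_\ell}|w_t-w_t^*|^2_{\Lambda(M_{d(t)})},
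\]
where $w^*_t$ is a linear function of the disturbances before time $t$.

Hence $\|z\|\le\gamma\|w\|$. This bounds $u$ and $Cx$ in $\ell_2$, and then $x$ by observability, so the controller is admissible. If $w$ vanishes before time $t$, then $w_t^*=0$, which shows that $\Xi_t\ge\Lambda(M_{d(t)})$. So the left side of~\eqref{eq:szego} is at most $\bar\beta_\gamma(\cT)$. In particular $\|\hat T(\omega)\|<\gamma$ almost everywhere. The claim follows because $e_\mu\le e_\gamma$ on $[0,\gamma)$ when $\mu>\gamma$.

\medskip
(iii) Take a closed loop with $\|T\|<\gamma$. By (i), every finite level $\mu>\|T\|$ is feasible for $\bar\tau$. By (i) and (ii),
\[
\bar\beta_\gamma(\cT)\le\cI_\gamma^*(\cT)\le\bar\beta_\mu(\cT)\qquad\text{for }\|T\|<\mu<\gamma .
\]
By~\eqref{eq:variational} and induction, $|x|^2_{P_j}$ at level $\mu$ is jointly convex in $(x,\mu^2)$ for $\mu>\|T\|$. Its finite limit $|x|^2_{\bar P}$ is therefore convex, and so continuous, in $\mu^2$. Hence $\bar\beta_\mu(\cT)\to\bar\beta_\gamma(\cT)$ as $\mu\uparrow\gamma$. \qed

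\subsection*{Proof of Proposition~\ref{prop:plant}}

Let
\[
O=\begin{bmatrix}1/\sqrt2&1/\sqrt2&0\\1/\sqrt2&-1/\sqrt2&0\\0&0&1\end{bmatrix},\qquad
G_0=I_4,\qquad G_1=(0,0,1,-1)^\top,\qquad G_k=(0,0,1,1)^\top .
\]
Since $O$ is orthogonal, $g(Y)=\Phi(X(Y)O)$. Direct multiplication shows the following.
\begin{itemize}
\item[(R)] Adding an arbitrary element of $\cR$ to $Y$ amounts to adding an arbitrary vector of $\operatorname{span}(G_1,G_k)$ to the first column of $X(Y)O$.
\item[(C)] Adding an arbitrary element of $\cC$ to $Y$ amounts to adding arbitrary multiples of $G_k$ to the first two columns of $X(Y)O$.
\end{itemize}

\emph{The plant.}
Let $y_1,y_2,y_3$ be the columns of $X(a+b)O$. They are nonzero because $\lambda_1,\lambda_3>0$. For $\delta>0$, choose invertible $4\times4$ matrices $E_0,\dots,E_k$ as follows. The first columns of $E_0$, $E_{k-1}$ and $E_k$ are $y_1$, $y_2$ and $y_3$. Every other column of these $k+1$ matrices is $\delta$ times a fixed vector. With states $x^1,\dots,x^{k+1}\in\mathbb R^4$ and the convention $x^0=0$, let
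\[
x^{j+1}_{t+1}=x^j_t+G_ju^j_t+E_jw^j_t\quad(0\le j\le k),\qquad z_t=(x^{k+1}_t,\ \delta u_t).
\]
The control is $u=(u^0,u^1,u^k)$, and the control term is absent for the other values of $j$. This system is controllable from $u^0$ and observable from $x^{k+1}$. It has $C^\top D=0$ and $R=\delta^2I$. Its disturbance matrix is invertible, so a change of state coordinates makes $B_1=I$ without changing $J^*$.

\emph{Decoupling.}
For $n\in\mathbb Z$, let cell $n$ consist of the variables $x^j_{n+j}$, $u^j_{n+j}$, $w^j_{n+j}$ and the corresponding components of $z$. The plant does not couple different cells. Let $S_n$ be the set of $j\in\{1,\dots,k\}$ such that $n+j$ is a sampling time.

Within a cell we drop the time index. For $S\subseteq\{1,\dots,k\}$, consider the laws in which each $u^j$ is a linear function of the uncontrolled states
\[
\textstyle\sum_{r<i}E_rw^r,\qquad i\in S,\ i\le j .
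\]
Let $\Omega(S)$ be the infimum, over these laws, of $\Phi$ of the cell's input--output matrix. As $\delta\to0$, $\Omega(\emptyset)\to g(a+b)<\infty$. So $\Omega(S)\le\Omega(\emptyset)<\infty$ for small $\delta$.

By Lemma~\ref{lem:controllers}(i), the $n$th diagonal block of any closed loop arises from such a law with $S=S_n$. Conversely, a periodic choice of such laws, one for each cell, is an admissible controller with a block diagonal closed loop. Lemma~\ref{lem:J}(iii) therefore gives
\[
J^*(\cT)=\frac1h\sum_{n=0}^{h-1}\Omega(S_n).
\]
Among $2k$ consecutive cells, the schedule $(k)$ produces each singleton twice. The schedule $(k-1,k+1)$ produces each of $\emptyset$, $\{1\}$, $\{k\}$ and $\{1,k\}$ once, and each remaining singleton twice. Thus
\begin{equation}\label{eq:difference}
2k\big(J^*((k))-J^*((k-1,k+1))\big)=\Omega(\{1\})+\Omega(\{k\})-\Omega(\emptyset)-\Omega(\{1,k\}).
\end{equation}

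\emph{Bounds.}
Let $\xi_1,\xi_2,\xi_3$ be the first components of $w^0,w^{k-1},w^k$. Keeping only these inputs and the output $x^{k+1}$ cannot increase $\Phi$. Without control, the resulting submatrix is $X(a+b)O$. In every law, $u^0=0$.

If $S=\{1\}$, the controls $u^1$ and $u^k$ may depend on $\xi_1$, but not on $\xi_2$ or $\xi_3$. By (R), $\Omega(\{1\})\ge\inf_{b+\cR}g$.

If $S=\{k\}$, then $u^1=0$ and $u^k$ does not depend on $\xi_3$. By (C), $\Omega(\{k\})\ge\inf_{a+\cC}g$.

If $S=\{1,k\}$, the first sample is $y_1\xi_1$ and the difference of the two samples is $y_2\xi_2$, up to linear terms in the disturbances with coefficients $O(\delta)$. So, up to such terms, $u^1$ can be any multiple of $\xi_1$ and $u^k$ any combination of $\xi_1$ and $\xi_2$. By (R) and (C), fixed gains can then cancel both $a$ and $b$. The cell's matrix tends to $X(0)O$, padded with zeros. Hence $\limsup_{\delta\to0}\Omega(\{1,k\})\le g(0)$.

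By~\eqref{eq:violation}, the right side of~\eqref{eq:difference} is positive for small $\delta$. \qed

\subsection*{Auxiliary lemmas}

\begin{lemma}\label{lem:J}
For any criterion, $\Phi$ is convex, and it does not increase under multiplication by contractions, passage to a submatrix, or deletion of off-diagonal blocks. For bounded periodic operators:
\begin{itemize}
\item[(i)] $J$ is convex, and $J(T/c)\le J(T)/c$ for $c\ge1$.
\item[(ii)] $J(UTV)\le J(T)$ if $\|U\|,\|V\|\le1$, with equality if $U$ is an isometry and $V$ is unitary. In particular, $J$ is invariant under time shifts.
\item[(iii)] Let $T$ be $H$-periodic. Suppose that its input and output coordinates are partitioned into finite cells indexed by $n\in\mathbb Z$, and that the time shift by $H$ takes cell $n$ to cell $n+q$. Let $T_{nn}$ be the diagonal blocks of $T$, and let $\cD(T)=\bigoplus_nT_{nn}$. Then
\[
J(\cD(T))=\frac1H\sum_{n=0}^{q-1}\Phi(T_{nn})\le J(T).
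\]
\end{itemize}
\end{lemma}

\begin{proof}
The Ky Fan norms have the stated matrix properties, and sums of a convex nondecreasing function respect weak majorization~\cite[Chs.~II and IV]{Bhatia}. This gives the claims on $\Phi$. Parts (i) and (ii) follow at each frequency, after lifting with a common period.

For (iii), lift by stacking $q$ consecutive cells. This only delays or permutes individual coordinates, so the singular values of $\hat T(\omega)$ do not change. The mean of $\hat T$ over $\omega$ is then the block of $T$ on the cells $0,\dots,q-1$. Apply Jensen's inequality, and then delete the off-diagonal blocks.
\end{proof}

Part (i) of the next lemma is the usual purified-output parametrization~\cite{BBN}.

\begin{lemma}\label{lem:controllers}
Fix a schedule, and let $x^\circ$ be the state that $w$ produces when $u=0$.
\begin{itemize}
\item[(i)] The maps $w\mapsto u$ realized by controllers are exactly those given by periodic laws in which $u_t$ is a linear function of the $x^\circ_{s_\ell}$ with $s_\ell\le t$.
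\item[(ii)] Let $u=\Theta w$ be causal and periodic, with zero diagonal blocks on the sampling intervals. Suppose that it gives a bounded map $w\mapsto(x,u)$, with closed loop $T_1$. Then there is an admissible controller whose closed loop satisfies $J(T'/(2c))\le J(T_1/c)$ for every $c>0$ and every criterion.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The difference $x_t-x^\circ_t$ is a known linear function of the earlier controls. So each of the two sequences of samples can be computed recursively from the other.

(ii) Let $w^{(\ell)}$ stack the disturbances in $[s_\ell,s_{\ell+1})$, and let $\Gamma_\ell=[A^{\tau_\ell-1}B_1\ \cdots\ B_1]$. Then
\[
\Gamma_\ell w^{(\ell)}=x^\circ_{s_{\ell+1}}-A^{\tau_\ell}x^\circ_{s_\ell}.
\]
Let $\Pi$ project each $w^{(\ell)}$ orthogonally onto the row space of $\Gamma_\ell$. The $\ell$th block of $\Pi w$ can be computed from the samples at time $s_{\ell+1}$, and $\Theta$ does not use that block earlier. By (i), the law $u=\Theta\Pi w$ is realized by a controller.

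A disturbance that is supported in interval $\ell$ and lies in $\ker\Gamma_\ell$ produces no control under this law, and the state is zero from time $s_{\ell+1}$ on. Inside the interval, the response is the same as under $\Theta$. Taking the sampling intervals as cells, we therefore have
\[
T'=T_1\Pi+\cD(T_1)(I-\Pi).
\]
The same formula holds for the map $w\mapsto(x,u)$, so the controller is admissible. The bound follows from Lemma~\ref{lem:J}.
\end{proof}

\end{document}
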